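# Information Freshness in Bounded-Degree Dynamic Gossip Networks Under the Worst Node Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source updates $n$ gossiping nodes whose topology alternates between two connected undirected graphs of bounded degree, according to a continuous time Markov chain (CTMC) with holding times of order $h$. Let $f_1\ll f_2$ be the two static version ages. Srivastava, Maranzatto and Ulukus state that the dynamic network has age $\Theta(f_1)$ whenever $h=O(f_1)$. We ask how far below $f_1$ the age can lie when an adversary decides which node occupies which position in each graph. Assume $n^{\epsilon}\le f_1\le n^{-\epsilon}f_2$ for a fixed $\epsilon>0$, $f_2\le\sqrt n$, and $h\le f_1/\log^2 n$. We construct two graphs for which every labeling gives average age
$$O\Big(\sqrt{f_1(h+\log n)}+\frac{f_1^2f_2\log^2 n}{n}\Big).$$
Thus, the $\Theta(f_1)$ statement can fail under all labelings at once. Conversely, any two connected bounded-degree graphs with median ages $f_1$ and $f_2$ have a labeling with average age
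$$\Omega\Big(\sqrt{f_1(h+\log n)}+\frac{f_1^2f_2}{n\log^2 n}\Big).$$
The bounds agree up to a constant factor when $f_1\le n^{1/3}/\log n$, and up to $O(\log^4n)$ otherwise. The converse is false if medians are replaced by averages.

## I. Introduction

Vehicles, drones and sensors often track a changing source by relaying updates to one another. Their links change as devices move or switch channels. A designer may understand each connectivity pattern separately and still have no control over how the patterns overlap. It is then useful to know how much freshness the patterns guarantee by themselves.

Freshness is commonly measured by the age of information [1] or, in gossip networks, by the version age [2], which counts how many source versions a node lags behind. The version age is $\Theta(\log n)$ in the fully-connected network [2] and $\Theta(\sqrt n)$ in the ring [3]. Maranzatto and Michelen [4] determined it up to constants in every static bounded-degree graph, using first passage percolation.

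Topologies driven by a CTMC were studied in [5], with one state fully connected. Srivastava, Maranzatto and Ulukus [6] then considered two arbitrary topologies with static ages $f_1=o(f_2)$. For holding times $O(f_1)$, they state that the age is $\Theta(f_1)$, both on average and over a typical set of nodes. Later work treats contact mobility [7] and drone mobility [8]. A benefit of Markov switching has also been observed for noisy consensus [9].

The $O(f_1)$ half of the statement in [6] comes from ignoring the staler topology. The $\Omega(f_1)$ half is argued by replacing the staler topology with the fresher one. That step is not valid, because the staler topology may supply shortcuts. Random shortcuts are known to be powerful: a ring plus a random matching has logarithmic diameter [10] and logarithmic age [4, Example 7]. Such examples, however, rely on a favorable labeling of the nodes. They leave open whether every pair of topologies attains $\Theta(f_1)$ under its *worst* labeling. To our knowledge, this question has not been studied.

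We make two contributions for connected undirected graphs of bounded degree. First, in Section III, we construct pairs that are polynomially fresher than both of their topologies under every labeling, provided switching is fast enough. Second, in Section IV, we show that these pairs are optimal up to logarithmic factors among all pairs with the same median ages, when $f_1$ and $f_2/f_1$ are polynomially large. For constant holding times and $f_1\le n^{1/3}/\log n$, the optimum is $\Theta(\sqrt{f_1\log n})$. In that range, the bound of [6] can be improved to about its square root, and no further.

We use several existing tools. The time reversal and the subdivided expanders appear in [4]. Charging a walk for changing topology is in the spirit of layer-switching costs in multiplex networks [11]. We also use region growing [12], [13] and a sumset theorem of Lev [14]. The main new step is to find nested sets of exactly equal sizes in two unrelated graphs.

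## II. System Model and the Version Age Metric

A source generates versions as a Poisson process of rate $\lambda_e$. It transmits to each node of $\mathcal N=\{1,\dots,n\}$ at rate $\lambda/n$. A *topology* is a connected undirected graph on $\mathcal N$ with maximum degree at most a constant $\Delta\ge3$. While topology $G_k$ is active, node $i$ transmits to each of its neighbors at rate $\lambda/\deg_{G_k}(i)$. Transmissions follow independent Poisson clocks, and a receiver keeps the newer of the two versions. We set $\lambda_e=\lambda=1$.

The active topology follows an independent CTMC on $\{1,2\}$ with rates $q_{12},q_{21}=\Theta(1/h)$. Let $X_i(t)$ be the number of versions by which node $i$ lags the source, and define
$$v_i=\lim_{t\to\infty}\mathbb E[X_i(t)],\qquad v=\frac1n\sum_{i\in\mathcal N}v_i .$$
We write $v_i^G$ for the age of node $i$ in the static topology $G$.

A *labeling* is a permutation of $\mathcal N$ applied to $G_2$, with $G_1$ held fixed. It does not change the static average age of either topology. We write $v^{\max}$ for the largest value of $v$ over all labelings.

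For a node or a set $\mathcal A$, let $\mathcal B_G(\mathcal A,r)$ be the set of nodes within distance $r$ of $\mathcal A$ in $G$, and abbreviate $\mathcal B_k=\mathcal B_{G_k}$. Our statements concern sequences of graphs, with $f_1,f_2,h$ depending on $n$ and $n$ large. Implied constants may depend on $\Delta$, $\epsilon$ and the constants in the hypotheses, but not on the labeling. Logarithms are natural unless marked otherwise, and
$$\tau=\lceil h+\log n\rceil .$$

Our running example has $f_1=n^{1/4}$, $f_2=\sqrt n$ and $h=1$. These are the static ages of the three-dimensional torus and the ring.

## III. Fast Switching

We use three lemmas. Lemma 1 is the static estimate of [4]. Lemma 2 turns short walks into age bounds, and Lemma 3 describes our two topologies. The proofs of Lemmas 2 and 3 are in the Appendix.

**Lemma 1** ([4, Theorem 1])**.** *For a topology $G$, let $r_G(i)=\min\{r\in\mathbb N: r\,|\mathcal B_G(i,r)|\ge n\}$. Then $v_i^G=\Theta(r_G(i))$.*

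By connectivity, every static age is therefore $O(\sqrt n)$.

Consider a walk in which each step is assigned to a topology containing that edge. Its *cost* is its length plus $h$ times the number of changes of topology.

**Lemma 2.** *For every labeling and every node $i$, the following hold.*

1. *If at least $n/R$ nodes can be reached from $i$ by walks of cost $O(R)$, then $v_i=O(R+h)$. In particular, $v_i=O(v_i^{G_k}+h)$ for $k=1,2$.*
2. *$v_i=O(v_i^{G_1}+v_i^{G_2})$.*

Our first topology is the *necklace* with parameter $F\le\sqrt n/2$. It has a path on $F^2$ nodes, called the *spine*. The other nodes form $F$ balanced binary trees, called *beads*, whose sizes differ by at most one. The root of bead $j$ is joined to spine node $jF$. Each bead has between $n/(2F)$ and $2n/F$ nodes.

Our second topology is a cubic expander whose edges are subdivided into paths of length $\Theta(L)$.

**Lemma 3.** *Let $\log n\le f\le\sqrt n$.*

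1. *In the necklace with $F=\lfloor f/2\rfloor$, every node has static age $\Theta(f)$.*
2. *For some $L=O(f)$, there is a subdivided cubic expander on $n$ nodes in which every node has static age $\Theta(f)$, and every set $\mathcal A$ of at most $n/2$ nodes has $\Omega(|\mathcal A|/L)$ outgoing edges.*

**Theorem 1.** *Let $\log n\le f_1\le f_2\le\sqrt n$. There are connected graphs $G_1,G_2$ of maximum degree three such that every node has static age $\Theta(f_k)$ in $G_k$ and, for all $h\le f_1$,*
$$v^{\max}=O\Big(\sqrt{f_1(h+\log n)}+\frac{f_1^2f_2\log^2n}{n}\Big).\tag{1}$$

In the running example, every labeling has age $O(n^{1/8}\sqrt{\log n})$, rather than $\Theta(n^{1/4})$. Every node belongs to the typical set of [6]. Hence the lower bounds in Theorem 1 and in item 1 of Theorem 2 of [6] fail for this pair under every labeling.

The two terms in (1) have a simple interpretation. If a search reaches a new bead every $\tau$ time units, it finds a source update after about $\sqrt{f_1\tau}$ time. A labeling can slow this search only by surrounding beads with spine nodes. Surrounding all beads to depth $t$ takes about $nt/L$ spine nodes, and only about $f_1^2$ are available.

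**Proof:** Let $G_1$ be the necklace for $f_1$ and $G_2$ the subdivided expander for $f_2$. Fix any labeling. Add to $G_2$ a shortcut of length $\tau$ between every two nodes of the same bead, and let $d$ be the resulting metric. A shortcut can be replaced by $O(\log n)$ steps in $G_1$ and at most two changes of topology. Thus, nodes at distance at most $R$ are joined by a walk of cost $O(R)$.

Let $R_0$ be the least power of two that is at least $20\sqrt{F\tau}$, and consider powers of two $R\ge R_0$. Since $\tau\le5F$, we have $R\ge2\tau\ge2\log n$. Call a bead $\mathcal T$ *$R$-bad* if $|\mathcal B_d(\mathcal T,R)|<n/R$. By Lemma 2, the nodes of a bead that is not $R$-bad have age $O(R)$. We claim that
$$\text{the }R\text{-bad beads contain }O(LF^2\log n/R)\text{ nodes in total.}\tag{2}$$

Fix an $R$-bad bead $\mathcal T$. For $1\le s\le R/2$, let $\mathcal S_s$ be the set of nodes at distance exactly $s$ from $\mathcal T$. Any bead meeting one of these spheres lies inside $\mathcal B_d(\mathcal T,R)$, so there are fewer than $2F/R$ such beads. Each meets at most $\tau+1\le2\tau$ spheres. Therefore, at most $4F\tau/R\le R/4$ spheres contain a bead node. At least $R/4$ spheres contain no bead node, and we call these *clean*.

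Start with $\mathcal W=\mathcal N$ and process the $R$-bad beads one at a time. For the current bead $\mathcal T$, let $z_s$ be the number of spine nodes in $\mathcal W\cap\mathcal B_d(\mathcal T,s-1)$. Put $\gamma=n^{8/R}-1=O(\log n/R)$. Some clean sphere satisfies
$$|\mathcal S_s\cap\mathcal W|\le\gamma z_s.\tag{3}$$
Otherwise, the spine count would be at least one after the first clean sphere and would grow by a factor of at least $1+\gamma$ at each later one. It would reach $(1+\gamma)^{R/4-1}>n$, which is impossible.

Choose such an $s$ and remove $\mathcal A=\mathcal W\cap\mathcal B_d(\mathcal T,s-1)$ from $\mathcal W$. Every edge of $G_2$ from $\mathcal A$ to the remaining nodes ends in $\mathcal S_s$. By (3), there are at most $3\gamma z_s$ such edges, and $z_s$ is the number of spine nodes just removed.

The removed sets are disjoint, cover all $R$-bad beads, and have fewer than $n/R\le n/2$ nodes each. An edge leaving one of them is counted above when its first endpoint is removed. Their edge boundaries in $G_2$ therefore have total size at most $6\gamma F^2$. By Lemma 3, their total number of nodes is $O(L\gamma F^2)$. This proves (2).

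No bead is $R$-bad once $R\ge2F$. Assign each bead the least power of two $R\ge R_0$ for which it is not $R$-bad. The beads assigned $R_0$ contribute $O(nR_0)$ to $\sum_iv_i$. By (2) applied to $R/2$, each of the $O(\log n)$ larger values contributes $O(LF^2\log n)$. Each spine node has age $O(F+h)=O(F)$ by Lemma 2. Hence,
$$v=O\Big(R_0+\frac{LF^2\log^2n}{n}+\frac{F^3}{n}\Big),$$
which gives (1). ∎

This gain depends on the shapes of the graphs, and not only on their ages. Suppose instead that $G_2$ is a ring and $G_1$ is any topology. The cube of a connected graph on at least three nodes has a Hamiltonian cycle [15], so the ring can be labeled with neighbors at distance at most three in $G_1$. Lemma 4 below, applied to the balls $\mathcal B_1(i,3j)$ with $3j<r_{G_1}(i)$, then gives $v_i=\Omega(v_i^{G_1})$ for every $i$.

## IV. Typical Nodes and the Worst Labeling

We now ask whether another pair can do better than (1). As observed in [6], a vanishing fraction of the nodes can dominate an average age. The following example shows that this effect rules out a converse based on averages.

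Let $G_1$ be a balanced binary tree with $\lceil n^{1/5}\rceil$ paths of $\lfloor\sqrt n\rfloor$ nodes attached at distinct leaves, with $n$ nodes in total. By Lemma 1, the tree nodes have age $O(\log n)$, the outer halves of the paths have age $\Theta(\sqrt n)$, and the average age is $\Theta(n^{1/5})$. Let $G_2$ be the necklace with age $\Theta(n^{1/4})$.

A bead has $\Omega(n^{3/4})$ nodes, while the paths have only $O(n^{7/10})$. Under any labeling, each bead therefore contains a node of the large tree. By Lemma 2, bead nodes have age $O(h+\log n)$, and the $O(\sqrt n)$ spine nodes have age $O(n^{1/4}+h)$. Thus $v^{\max}=O(h+\log n)$, although both static averages are polynomial. We therefore measure a topology by its median node.

**Definition 1.** The *median age* of a topology $G$ is the largest $f$ such that $v_i^G\ge f$ for at least $n/2$ nodes.

Our lower bound confines information to sets that grow slowly in both topologies.

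**Definition 2.** For a positive integer $\theta$, a *$\theta$-nest of depth $D$* in $G$ is a sequence of sets $\mathcal A_0,\dots,\mathcal A_D$ with $\mathcal B_G(\mathcal A_{j-1},\theta)\subseteq\mathcal A_j$ for $1\le j\le D$. Its *inner set* is $\mathcal A_0$ and its *outer set* is $\mathcal A_D$. Two $\theta$-nests $(\mathcal A_j)$ in $G_1$ and $(\mathcal A_j')$ in $G_2$ of equal depth are *matched* if $|\mathcal A_j|=|\mathcal A_j'|$ for all $j$.

Lemma 4 shows that a common nest keeps its inner set stale. Lemma 5 finds many well-separated sets in a topology of large median age. Both are proved in the Appendix. Lemma 6 will let us make sizes agree exactly.

**Lemma 4.** *For every labeling, the following hold.*

1. *If $\mathcal A_0,\dots,\mathcal A_D$ is a $\theta$-nest in both topologies and $\theta\le h+1$, then $v_i=\Omega(\min\{D\theta,\ n/|\mathcal A_D|\})$ for all $i\in\mathcal A_0$.*
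2. *$v_i=\Omega(\min\{h,v_i^{G_k}\})$ for all $i$ and $k=1,2$.*

**Lemma 5.** *Let a topology $G$ have median age $\Omega(f)$, where $f\ge n^\epsilon$. There are integers $\rho=\Theta(f/\log n)$ and $M_G=\Theta(n/f)$ with the following property. For every integer $M\ge M_G$ with $M=o(n)$, the graph contains $\Omega(n/M)$ sets, called cores, of at least $M$ nodes each. Their $\rho$-neighborhoods are pairwise disjoint and have at most $16M$ nodes each.*

**Lemma 6** (Lev [14, Corollary 1])**.** *Let $u,l\ge1$ and $m\ge3$ be integers. Let $\mathcal Z_1,\dots,\mathcal Z_u\subseteq[0,l]$ be sets of at least $m$ integers each, none contained in an arithmetic progression with difference greater than one. If $u\ge2\lceil(l-1)/(m-2)\rceil$, then $\mathcal Z_1+\dots+\mathcal Z_u$ contains a block of consecutive integers of length $u(m-1)$.*

**Theorem 2.** *Fix $\epsilon>0$. Let $n^\epsilon\le f_1\le n^{-\epsilon}f_2$, $f_2\le\sqrt n$ and $h\le f_1/\log^2n$. Let $G_1,G_2$ be any connected graphs of maximum degree at most $\Delta$ with median ages $\Omega(f_1)$ and $\Omega(f_2)$. There is a labeling, which may depend on $h$, under which $\Omega(n)$ nodes have age*
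$$\Omega\Big(\sqrt{f_1(h+\log n)}+\frac{f_1^2f_2}{n\log^2n}\Big).\tag{4}$$
*In particular, (4) is a lower bound on $v^{\max}$.*

In the running example, every pair with these median ages has a labeling with age $\Omega(n^{1/8}\sqrt{\log n})$, which matches Theorem 1. More generally, the first term of (1) dominates when $f_1\le n^{1/3}/\log n$, and then (1) and (4) agree up to a constant. For larger $f_1$, we leave a gap of $O(\log^4n)$.

**Proof:** Suppose we have several matched pairs of nests whose outer sets are disjoint within each graph. Map each $\mathcal A_0'$ bijectively to $\mathcal A_0$, each $\mathcal A_j'\setminus\mathcal A_{j-1}'$ to $\mathcal A_j\setminus\mathcal A_{j-1}$, and the remaining nodes to one another. Under this labeling the paired nests coincide, so Lemma 4 applies.

We construct one such family for each term of (4) and use the family for the larger term. Let $\rho_k$ and $M_k=M_{G_k}$ be given by Lemma 5. For large $n$, we have $\rho_1\le\rho_2$ and $M_2\le M_1$.

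*Step 1: Cores with small collars.* Set $D=2\lfloor c\sqrt{f_1/\tau}\rfloor$ and $w=D\tau$. Since $\tau=O(f_1/\log^2n)$, we have $D\to\infty$, and a small enough constant $c>0$ ensures $w\le\rho_1$. Moreover,
$$D\tau=\Theta(\sqrt{f_1\tau}),\qquad \frac{n}{DM_1}=\Theta(\sqrt{f_1\tau}),\qquad Dw=O(f_1).\tag{5}$$

Apply Lemma 5 to $G_k$ with $M=M_k$. Each core is surrounded by $\lfloor\rho_k/w\rfloor\ge\rho_k/(2w)$ consecutive shells of width $w$. One of these has at most $32M_kw/\rho_k$ nodes. Enlarge the core to include everything inside that shell, and call the shell its *collar*.

Each new core $\mathcal K$ has at least $M_k$ nodes, and its collar has at most $32(w/\rho_k)|\mathcal K|$ nodes. The sets $\mathcal B_k(\mathcal K,w)$ are disjoint and have at most $16M_k$ nodes each.

*Step 2: Nests of nearly equal sizes.* Take $D$ cores $\mathcal K_1,\dots,\mathcal K_D$ of $G_1$, and define
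$$\mathcal P_0=\emptyset,\qquad \mathcal P_j=\mathcal B_1(\mathcal P_{j-1}\cup\mathcal K_j,\tau).$$
The set $\mathcal P_j$ lies within the first $j$ cores and their collars, so it is disjoint from $\mathcal K_{j+1}$. Therefore,
$$|\mathcal P_{j+1}|\ge|\mathcal P_j\cup\mathcal K_{j+1}|\ge|\mathcal P_j|+M_1,\qquad|\mathcal P_D|\le16DM_1.\tag{6}$$

The cores of $G_2$ are much smaller, so they can track these sizes closely. List them in any order and group them into sets $\mathcal K_1',\dots,\mathcal K_D'$, so that $\mathcal K_1'\cup\dots\cup\mathcal K_j'$ is the shortest initial part of the list with at least $|\mathcal P_j|$ nodes. Define
$$\mathcal P_0'=\emptyset,\qquad \mathcal P_j'=\mathcal B_2(\mathcal P_{j-1}'\cup\mathcal K_j',\tau).$$

Each initial part overshoots its target by at most $16M_2=O(M_1f_1/f_2)$. By (5), the collars of all the cores used in $G_2$ have total size
$$O(DM_1w/\rho_2)=O(M_1f_1\log n/f_2).$$
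Both quantities are $o(\delta)$ for $\delta=n^{-\epsilon/4}M_1$. For $j<D$, the set $\mathcal B_2(\mathcal P_j',1)$ lies within the $j$th initial part and its collars. Thus,
$$|\mathcal P_j|\le|\mathcal P_j'|\le|\mathcal B_2(\mathcal P_j',1)|\le|\mathcal P_j|+\delta\qquad(j<D).\tag{7}$$

This construction uses $D$ cores of $G_1$ and $O(DM_1/M_2)$ cores of $G_2$. Since $n/(DM_1)\to\infty$, we can repeat it $\Omega(n/(DM_1))$ times on distinct cores. In each repetition, Steps 3 and 4 produce a matched pair contained in $\mathcal P_D$ and $\mathcal P_D'$ whose inner sets have at least $DM_1/2$ nodes. The outer sets of different repetitions are then disjoint, and the inner sets cover $\Omega(n)$ nodes.

*Step 3: The first term when $h\ge\log n$.* For $D/2\le j<D$, form $\mathcal Y_j$ by adding $|\mathcal P_j'|-|\mathcal P_j|\le M_1$ nodes of $\mathcal K_{j+1}$ to $\mathcal P_j$. Then $\mathcal B_1(\mathcal Y_j,\tau)\subseteq\mathcal P_{j+1}$. Hence $(\mathcal Y_j)$ and $(\mathcal P_j')$ are matched $\lceil h\rceil$-nests of depth $D/2-1$. As $h=\Theta(\tau)$, Lemma 4 and (5) give age $\Omega(\sqrt{f_1\tau})$ on the inner set.

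*Step 4: The first term when $h<\log n$.* Here we insert $\Theta(\log n)$ levels between consecutive sets of Step 3. Call $j\in[D/2,D)$ *quiet* if $|\mathcal B_1(\mathcal P_j,1)|\le|\mathcal P_j|+\delta$.

The sets $\mathcal B_1(\mathcal P_j,1)\setminus\mathcal P_j$ are disjoint. They lie in the collars of $\mathcal K_1,\dots,\mathcal K_D$, whose total size is $O(DM_1w/\rho_1)=O(M_1\log n)$. So only $O(n^{\epsilon/4}\log n)$ indices are not quiet. Since $D=\Omega(n^{\epsilon/2}/\sqrt{\log n})$, there are $\Omega(D)$ quiet indices.

Fix a quiet $j$, and let
$$p=\Big\lfloor\frac{\epsilon\log n}{4\log(\Delta+2)}\Big\rfloor<\tau .$$
Start from $\mathcal Y_{j,0}=\mathcal Y_j$ and $\mathcal Y_{j,0}'=\mathcal P_j'$. To pass from level $s$ to level $s+1\le p$, replace each set by its $1$-neighborhood in its own graph. Then enlarge the smaller set until the sizes agree, using nodes of $\mathcal K_{j+1}$ in $G_1$ or of $\mathcal K_{j+1}'$ in $G_2$.

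We check that enough nodes are available. Write the common size at level $s$ as $|\mathcal P_j|+e_s$. The two sets have at most $e_s$ nodes outside $\mathcal P_j$ and $\mathcal P_j'$, respectively. Quietness and (7) give
$$e_0\le\delta,\qquad e_{s+1}\le\delta+(\Delta+1)e_s .$$
Hence $e_s\le(\Delta+2)^s\delta\le M_1$ for $s\le p$. By (6) and the choice of the groups, both $\mathcal P_j\cup\mathcal K_{j+1}$ and $\mathcal P_j'\cup\mathcal K_{j+1}'$ have at least $|\mathcal P_j|+M_1$ nodes. The enlargement is therefore always possible.

By induction, $\mathcal Y_{j,s}\subseteq\mathcal B_1(\mathcal P_j\cup\mathcal K_{j+1},s)$. Since $p<\tau$, we get $\mathcal B_1(\mathcal Y_{j,p},1)\subseteq\mathcal P_{j+1}$, and likewise $\mathcal B_2(\mathcal Y_{j,p}',1)\subseteq\mathcal P_{j+1}'$. Concatenating the sequences over all quiet $j$ gives matched $1$-nests of depth $\Omega(Dp)=\Omega(D\tau)$. Lemma 4 and (5) again give age $\Omega(\sqrt{f_1\tau})$ on the inner set.

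*Step 5: Nests with a constant size difference.* We turn to the second term of (4). Apply Lemma 5 afresh to both graphs with the same value $M=M_1$, and put
$$b=\frac{\rho_1\rho_2}{600M}=\Theta\Big(\frac{f_1^2f_2}{n\log^2n}\Big),\qquad D'=\lfloor b/2\rfloor-1 .$$
We may assume $b\ge\sqrt{f_1}$, since otherwise the first term dominates.

A *positive block* consists of 17 cores of $G_1$, with union $\mathcal K$, and one core $\mathcal K'$ of $G_2$. For $1\le r\le\rho_1$ and $1\le s\le\rho_2$, define the *offset* of $(r,s)$ as
$$|\mathcal B_1(\mathcal K,r)|-|\mathcal B_2(\mathcal K',s)|\in[M,271M].$$
The graphs are connected and these balls have fewer than $n$ nodes, so their sizes increase strictly with the radius. The pairs with a given offset therefore increase strictly in both coordinates, and there are at most $\rho_1$ of them.

Call an offset *popular* if at least $b$ pairs attain it. The other offsets account for at most $271Mb\le\rho_1\rho_2/2$ pairs. Hence at least $\rho_2/2$ offsets are popular.

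A popular offset $t$ gives strictly increasing $1$-nests $(\mathcal A_j)$ and $(\mathcal A_j')$, for $0\le j\le2D'+1$, with $|\mathcal A_j|-|\mathcal A_j'|=t$ at every level. Keeping the even levels gives $1$-nests of depth $D'$ with difference $t$. If we also add one node of $\mathcal A_{2j+1}\setminus\mathcal A_{2j}$ to each $\mathcal A_{2j}$, we get $1$-nests of depth $D'$ with difference $t+1$.

Thus, a positive block can realize at least $\rho_2/2$ constant differences in $[M,272M]$, including two consecutive integers. A *negative block* consists of one core of $G_1$ and 17 cores of $G_2$. By the same count, it realizes some constant difference in $[-271M,-M]$ at depth $D'$.

*Step 6: Cancelling the differences.* Set $l=272M$, $m=\lceil\rho_2/2\rceil$ and $u=2\lceil l/(m-2)\rceil$. Since $M\ge\rho_2$, we have $u=\Theta(M/\rho_2)$. Take $u$ positive blocks on distinct cores. By Lemma 6, the sums of their realizable differences include an interval $\mathcal I\subseteq[uM,ul]$ of $l$ consecutive integers.

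Now add negative blocks on unused cores, one at a time, fixing one realizable difference for each. The absolute value of their total difference grows by at least $M$ and by less than $l$ at each addition. It therefore lands in $\mathcal I$ after at most $272u$ additions. Choose the differences of the positive blocks to cancel it exactly.

The level-by-level unions over all these blocks are matched $1$-nests of depth $D'$. They use $O(u)$ cores of each graph, and their inner and outer sets have $\Theta(uM)$ nodes. Since
$$\frac{n}{uM}=\Theta\Big(\frac{n\rho_2}{M^2}\Big)=\Theta(b\log n)\to\infty,$$
we can repeat the construction $\Omega(n/(uM))$ times on distinct cores. The inner sets cover $\Omega(n)$ nodes. By Lemma 4, each of these has age $\Omega(\min\{D',n/(uM)\})=\Omega(b)$. ∎

Together with Lemmas 2 and 4, the two theorems determine the optimal exponent for all polynomial holding times.

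**Corollary 1.** *Fix $0<\alpha_1<\alpha_2\le1/2$ and $\eta\ge0$. Let $f_k=n^{\alpha_k}$ and $h=n^\eta$, and define*
$$\beta=\begin{cases}\max\Big\{\dfrac{\alpha_1+\eta}{2},\ 2\alpha_1+\alpha_2-1\Big\},&\eta<\alpha_1,\\[2mm]\min\{\eta,\alpha_2\},&\eta\ge\alpha_1.\end{cases}$$
*Every pair of connected bounded-degree graphs with median ages $\Theta(f_1)$ and $\Theta(f_2)$ has $v^{\max}\ge n^{\beta-o(1)}$. The pair of Theorem 1 has $v^{\max}=n^{\beta+o(1)}$.*

In particular, $\beta<\alpha_1$ whenever $\eta<\alpha_1$, for every such choice of $\alpha_1$ and $\alpha_2$.

**Proof:** For $\eta<\alpha_1$, apply Theorems 1 and 2 with $\epsilon=\min\{\alpha_1,\alpha_2-\alpha_1\}$. For $\eta\ge\alpha_1$, item 2 of Lemma 4 gives age $\Omega(\min\{h,f_2\})$ at half of the nodes. For the pair of Theorem 1, Lemma 2 gives age $O(\min\{f_1+h,f_2\})$ at every node. ∎

## Appendix

We use the time reversal of [4]. Observe the stationary system at time $0$, and measure time backward. The Poisson clocks and the two-state CTMC have the same law in reverse. A *chain* from $i$ starts at $i$ and repeatedly moves from the receiver of a gossip transmission to its sender, at increasing backward times.

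Let $T_i$ be the first backward time at which the source transmits to a node already reached by a chain from $i$, including $i$ itself. Node $i$ holds the version that the source had at time $-T_i$. Version generation has rate one and is independent of $T_i$, so $v_i=\mathbb E[T_i]$.

**Proof of Lemma 2:** Suppose $G_k$ is active, and wait for a transmission along a given directed edge of $G_k$. The active time required has mean at most $\Delta$. It is interrupted $O(1/h)$ times on average, and each interruption has mean length $O(h)$. The expected wait is therefore $O(1)$, and $G_k$ is active when it ends. If the other topology is active initially, the expected wait increases by $O(h)$. By the strong Markov property, a chain can follow a fixed walk of cost $O(R)$ in expected time $O(R+h)$.

Let $\mathcal U$ be the set of reachable nodes in item 1. Fix a walk to each $j\in\mathcal U$, and let $t_j$ be the time taken to follow it. Let $E_j$ be the further wait for a source transmission to $j$. The $E_j$ are independent exponentials of mean $n$, independent of all the $t_j$. Choosing the node with the least $E_j$ gives
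$$\mathbb E[T_i]\le\max_{j\in\mathcal U}\mathbb E[t_j]+\frac{n}{|\mathcal U|}=O(R+h).$$
Taking $\mathcal U=\mathcal B_k(i,r_{G_k}(i))$ and using Lemma 1 gives the stated special case.

For item 2, condition on the topology $G_k$ active at time $0$, and use this same ball with walks in $G_k$. No initial wait is needed, so the conditional mean of $T_i$ is $O(v_i^{G_k})$. ∎

**Proof of Lemma 3:** In the necklace, a ball of radius less than $F/3$ meets at most one bead and at most $F$ spine nodes. It has at most $3n/F$ nodes, so $r_G(i)\ge F/3$. A ball of radius $2F+O(\log n)$ contains a whole bead, so $r_G(i)=O(F)$. Lemma 1 gives item 1.

For item 2, we use the following fact [16]. For every large even $N$, there is a cubic graph on $N$ vertices in which each set of $z\le N/2$ vertices has $\Omega(z)$ outgoing edges. Given an integer $1\le L\le\sqrt n$, take $N=2\lfloor n/(2L)\rfloor$. Insert $n-N$ nodes into the edges as evenly as possible, so that each edge becomes a path of length $\Theta(L)$.

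Let $|\mathcal A|\le n/2$, and let $e$ be the number of edges leaving $\mathcal A$. One of $\mathcal A$ and its complement contains $z\le N/2$ original vertices. Call this set $\mathcal A^*$. Expansion gives $z=O(e)$. Every subdivided edge that meets $\mathcal A^*$ has an endpoint in $\mathcal A^*$ or contains a cut edge. Hence $|\mathcal A|\le|\mathcal A^*|=O(L(z+e))=O(Le)$, as required.

A ball of radius $1\le r\le L$ has $O(r)$ nodes. For $r\ge L$, the degree bound gives at most $Le^{O(r/L)}$ nodes, and expansion gives at least $\Omega(\min\{n,Le^{\Omega(r/L)}\})$ nodes. Therefore, for every $i$,
$$r_G(i)=\Theta\big(L\log(2n/L^2)\big).$$
The quantity $L\log(2n/L^2)$ is $\Theta(\log n)$ at $L=1$ and $\Theta(\sqrt n)$ at $L=\lfloor\sqrt n\rfloor$. It at most doubles when $L$ increases by one. It is thus $\Theta(f)$ for some $L$, and this $L$ is $O(f)$. ∎

**Proof of Lemma 4:** Each node receives gossip at total rate at most $\Delta$. Conditional on any trajectory of the CTMC, the expected number of chains of length $\ell$ from $i$ completed by time $t$ is at most
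$$\frac{(\Delta t)^\ell}{\ell!}\le\Big(\frac{e\Delta t}{\ell}\Big)^{\ell}.\tag{8}$$

For item 1, assume $D\ge1$ and set $t=c\min\{D\theta,n/|\mathcal A_D|\}$ for a small constant $c>0$. If $\theta=1$, a chain needs more than $D$ steps to leave $\mathcal A_D$. By (8), this happens by time $t$ with probability $O(c)$.

If $\theta\ge2$, then $h\ge\theta/2$. A stretch of $\ell'$ steps in one topology advances at most $\lceil\ell'/\theta\rceil$ levels of the nest. A chain that leaves $\mathcal A_D$ with $\ell$ steps and $s$ changes of topology must therefore have $\ell/\theta+s>D$. So $\ell>D\theta/2$ or $s>D/2$. The first possibility has probability $O(c)$ by (8). The second has probability $O(t/(hD))=O(c)$, by Markov's inequality applied to the number of CTMC transitions.

The source transmits to $\mathcal A_D$ by time $t$ with probability at most $t|\mathcal A_D|/n\le c$. For small $c$, we conclude that $\mathbb P[T_i>t]\ge1/2$, which proves item 1.

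For item 2, condition on $G_k$ being active throughout $[-h,0]$, an event of probability $\Omega(1)$. Let $r=r_{G_k}(i)-1$, so that $|\mathcal B_k(i,r)|<n/r$. Repeat the argument for $\theta=1$ with the sets $\mathcal B_k(i,j)$, $0\le j\le r$, and with $t=c\min\{h,r\}$. Lemma 1 completes the proof. ∎

**Proof of Lemma 5:** By Lemma 1, there is an integer $g=\Theta(f)$ such that
$$\mathcal W=\{i:|\mathcal B_G(i,g)|<n/g\}$$
has at least $n/2$ nodes. Set $\rho=\lfloor g/(4\log_2n)\rfloor$ and $M_G=\lceil n/g\rceil$.

While $\mathcal W$ is nonempty, choose $x\in\mathcal W$. A positive count bounded by $n$ can double at most $\log_2n$ times. So some multiple $r$ of $2\rho$, with $0\le r\le2\rho\log_2n\le g/2$, satisfies
$$|\mathcal W\cap\mathcal B_G(x,r+2\rho)|\le2\,|\mathcal W\cap\mathcal B_G(x,r)| .$$
Record the set $\mathcal C=\mathcal W\cap\mathcal B_G(x,r)$, and delete $\mathcal B_G(x,r+2\rho)$ from $\mathcal W$.

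The recorded sets contain at least $n/4$ nodes in total, and each has fewer than $n/g\le M$ nodes. Any two are more than $2\rho$ apart, so their $\rho$-neighborhoods are disjoint. Discard every set with $|\mathcal B_G(\mathcal C,\rho)|>8|\mathcal C|$. By disjointness, fewer than $n/8$ nodes are discarded.

Merge the remaining sets greedily into groups of between $M$ and $2M$ nodes, leaving fewer than $M$ nodes unused. This gives at least $(n/8-M)/(2M)=\Omega(n/M)$ groups. Their $\rho$-neighborhoods are disjoint and have at most $16M$ nodes each, so they are the required cores. ∎

## References

[1] S. K. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

[2] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021.

[3] B. Buyukates, M. Bastopcu, and S. Ulukus. Version age of information in clustered gossip networks. *IEEE Journal on Selected Areas in Information Theory*, 3(1):85–97, 2022.

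[4] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710.

[5] A. Srivastava, T. J. Maranzatto, and S. Ulukus. Age of gossip with time-varying topologies. arXiv:2411.04114.

[6] A. Srivastava, T. J. Maranzatto, and S. Ulukus. Information freshness in dynamic gossip networks. arXiv:2504.18504.

[7] I. Hasan and A. Arafa. Version age of information with contact mobility in gossip networks. arXiv:2509.15184.

[8] A. Srivastava and S. Ulukus. Age of gossip with cellular drone mobility. arXiv:2601.05983.

[9] S. H. Cen, V. Srivastava, and N. E. Leonard. Robustness and centrality in Markov-switching networks. arXiv:2606.25888.

[10] B. Bollobás and F. R. K. Chung. The diameter of a cycle plus a random matching. *SIAM Journal on Discrete Mathematics*, 1(3):328–333, 1988.

[11] B. Min, S.-H. Gwak, N. Lee, and K.-I. Goh. Layer-switching cost and optimality in information spreading on multiplex networks. arXiv:1307.2967.

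[12] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

[13] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[14] V. F. Lev. Consecutive integers in high-multiplicity sumsets. arXiv:0806.4580.

[15] J. J. Karaganis. On the cube of a graph. *Canadian Mathematical Bulletin*, 11:295–296, 1968.

[16] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3):241–244, 1988.
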